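\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\noi}{\noindent}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Estimating a tail index from `noisy' observations:\\
an elementary proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Leipus, Philippe, Pilipauskait\.e and Surgailis
that the truncated Goldie--Smith estimator of a tail index is asymptotically normal when
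the data carry small, arbitrarily dependent errors. The hypotheses and the conclusion are
unchanged. The distribution function of the estimator is read off from the sign of a single
sum, which is close in $L^1$ to a sum of independent, identically distributed variables.
Lyapunov's central limit theorem then finishes the proof, and no empirical process theory
is needed. We also recover the application to long memory in panel random-coefficient
AR(1) data.
\end{abstract}

\section{Introduction}

A standard model for a large collection of time series with differing persistence is the
random-coefficient AR(1), or RCAR(1), panel
\begin{equation}\label{RCAR}
X_i(t) = a_i X_i(t-1) + \zeta_i(t), \quad t\in\Z, \quad i=1,2,\dots,
\end{equation}
in which the coefficients $a_i\in(0,1)$ are independent and identically distributed
(i.i.d.) and each $\zeta_i$ is a white noise independent of $a_i$. If the density of $a_i$
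behaves like a multiple of $(1-x)^{\beta-1}$ near $x=1$, with $\beta>1$, then the
autocovariance of the stationary solution at lag $t$ is of order $t^{1-\beta}$. Values
$\beta<2$ therefore produce long memory, a phenomenon that goes back to \cite{gran1980}.

Inference on the law of $a_i$ from panel data was developed by \cite{rob1978},
\cite{ber2010} and \cite{lei2017}, among others. To estimate $\beta$ alone one may regard
it as the tail index of $1/(1-a_i)$. When the $a_i$ are known, the estimator of
\cite{gol1987} applies. These authors proved its asymptotic normality by conditioning on
the number of exceedances of a threshold and using Lyapunov's theorem; see also
\cite{nov1990}. A panel, however, supplies only approximations
\begin{equation}\label{noisy}
\widehat a_i = a_i + \widehat\rho_i, \qquad i=1,\dots,N,
\end{equation}
whose errors $\widehat\rho_i$ may depend on each other and on the coefficients. The main
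result of \cite{lei2020}, their Theorem~2, says that a truncated Goldie--Smith estimator
$\widetilde\beta_N$ computed from \eqref{noisy} is still asymptotically normal. It asks
nothing of the errors beyond a bound on their marginal tails.

Extremes of approximate data have also been studied for ARMA residuals \citep{lin2004},
for estimated latent components \citep{vir2020} and for unobserved individual effects
\citep{mor2022}. \citet[Theorem~2]{per2023} transfer the limit law of Hill's estimator to
approximate data by comparing order statistics, assuming that the \emph{largest} error is
small. That argument does not cover the present problem, where the number of gross errors
may tend to infinity. The only proof of the theorem of \cite{lei2020} that we know is the
original one. It starts from the functional central limit theorem for the tail empirical
process \citep{mas1988,ein1990}. The relevant functional of that process is not continuous,
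so a cut-off argument and a covariance estimate are needed before the variance of the
Brownian limit can be computed. The estimation error is then split into eight terms over a
random denominator, whose convergence must also be shown.

The present note proves the same theorem without these steps. We observe that
$\widetilde\beta_N$ lies below a given number when a sum $\sum_i\psi(\widehat a_i)$ is
negative, and above it when the sum is positive. Here $\psi$ is one explicit function that
incorporates the numerator, the denominator and the truncation. The moments of $\psi(a_i)$
are elementary exponential integrals, and $\psi(\widehat a_i)-\psi(a_i)$ is small in the mean.

The individual devices are not new. Reading the law of an estimator from the sign of a
monotone estimating function is the method of \cite{hub1964}. For a ratio of sums, the
subject of \cite{nov1990}, it is the familiar step of clearing the denominator. The
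approximate exponentiality of logarithmic excesses underlies both \cite{hil1975} and
\cite{gol1987}. The bound \eqref{cross} on the probability that an error carries an
observation across a level, and its integration over levels, follow the idea of
\citet[Proposition~6]{lei2020}; see also \citet[Corollary~2.2]{lei2017}. We prove that
bound in full. Our contribution is to apply these devices directly to the truncated
`noisy' estimator, which makes the rest of the original argument unnecessary.

Section~\ref{sec2} defines the estimator and states the theorem. Section~\ref{sec3} records
its consequences for the RCAR(1) panel. All proofs are in Section~\ref{sec4}, and the proof
of the theorem can be read immediately after Section~\ref{sec2}.

Throughout, limits are taken as $N\to\infty$ unless stated otherwise. The arrows $\to_d$
and $\to_p$ denote convergence in distribution and in probability, and $\Phi$ is the
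distribution function of the standard normal law $\mathcal N(0,1)$. Constants $C$ may
differ between occurrences but never depend on $N$ or $i$.

\section{The tail parameter estimator for `noisy' observations}\label{sec2}

We work under the assumption of \cite{lei2020} on the unobserved variables.

\bigskip

\noi {\bf (G)}\ \ The variables $a_1,a_2,\dots$ are i.i.d.\ with values in $(0,1)$. On some
interval $(1-\epsilon,1)$ their distribution function has a continuous derivative $g$, and
there are $\beta>1$, $\nu>0$, $\kappa>0$ such that
\begin{equation}\label{G}
g(x)=\kappa\beta(1-x)^{\beta-1}\big(1+O((1-x)^\nu)\big), \quad x\to1-.
\end{equation}

\medskip

The errors $\widehat\rho_i=\widehat\rho_{i,N}$ in \eqref{noisy} are any real random
variables on the same probability space. Fix $r>1$. For a threshold $\delta\in(0,1)$ put
\begin{equation}\label{est}
\widetilde a_i:=\min\{\widehat a_i,1-\delta^r\}, \qquad
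\widetilde\beta_N:=\frac{\sum_{i=1}^N\one(\widetilde a_i>1-\delta)}
{\sum_{i=1}^N\one(\widetilde a_i>1-\delta)\ln(\delta/(1-\widetilde a_i))}.
\end{equation}
The denominator is positive unless no $\widetilde a_i$ exceeds $1-\delta$. In that case
both sums vanish, and $\widetilde\beta_N$ may be given any value.

\begin{theorem}[\citealp{lei2020}]\label{main}
Let (G) hold, and let $\delta=\delta_N\to0$ satisfy
\begin{equation}\label{delta}
N\delta^\beta\to\infty, \qquad N\delta^{\beta+2\min\{\nu,(r-1)\beta\}}\to0.
\end{equation}
Suppose that for some $p\ge1$ and nonnegative $\chi=\chi_N\to0$, $\chi'=\chi'_N\to0$,
\begin{equation}\label{noise}
\max_{1\le i\le N}\P(|\widehat\rho_i|>\varepsilon)\le\frac{\chi}{\varepsilon^p}+\chi'
\quad\text{for all }\varepsilon\in(0,1),
\end{equation}
and
\begin{equation}\label{gamma}
\sqrt{N\delta^\beta}\,\gamma\ln\delta\to0, \quad\text{where}\quad
\gamma:=\max\Big\{\frac{\chi'}{\delta^\beta},
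\Big(\frac{\chi}{\delta^{p+\beta}}\Big)^{1/(p+1)}\Big\}.
\end{equation}
Then
\begin{equation}\label{CLT}
\sqrt{N\delta^\beta}\,(\widetilde\beta_N-\beta)\to_d\mathcal N(0,\beta^2/\kappa).
\end{equation}
\end{theorem}

\section{The tail parameter estimator for the RCAR(1) panel}\label{sec3}

The two corollaries below are also due to \cite{lei2020}. Nothing in this section is used
in the proof of Theorem~\ref{main}. Let $X_i$ be the stationary solution of \eqref{RCAR}
with $\zeta_i(t)=b_i\eta(t)+c_i\xi_i(t)$, where for some $p>1$ the following hold.

\bigskip

\noi {\bf (A1)}\ \ The common shocks $\eta(t)$, $t\in\Z$, are i.i.d., with mean $0$,
variance $1$ and a finite absolute moment of order $2p$.

\medskip

\noi {\bf (A2)}\ \ The same is true of the idiosyncratic shocks $\xi_i(t)$, $t\in\Z$,
$i\ge1$.

\medskip

\noi {\bf (A3)}\ \ The loadings $(b_i,c_i)$, $i\ge1$, are i.i.d.\ square integrable vectors
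in $[0,\infty)^2\setminus\{(0,0)\}$.

\medskip

\noi {\bf (A4)}\ \ For every $i$, the four objects $\eta$, $\xi_i$, $a_i$, $(b_i,c_i)$ are
independent.

\bigskip

From $X_i(1),\dots,X_i(T)$, with average $\overline X_i$, we estimate $a_i$ by
\begin{equation}\label{acf}
\widehat a_i:=\frac{\sum_{t=1}^{T-1}(X_i(t)-\overline X_i)(X_i(t+1)-\overline X_i)}
{\sum_{t=1}^T(X_i(t)-\overline X_i)^2}.
\end{equation}
Write $q:=\min\{p-1,p/2\}$. Since (G) gives $\E(1-a_1)^{-1}<\infty$, the following
published bound applies.

\begin{proposition}[{\citealp[Proposition~2.1]{lei2017}}]\label{acfbound}
Under (G) and (A1)--(A4) there is a constant $C$ such that
\[
\P(|\widehat a_1-a_1|>\varepsilon)\le C(T^{-q}\varepsilon^{-p}+T^{-1})
\]
for every sample length $T$ and every $\varepsilon\in(0,1)$.
\end{proposition}

\begin{corollary}\label{panel}
Let (G) and (A1)--(A4) hold, let $\delta=\delta_N\to0$ satisfy \eqref{delta}, and let
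$T=T_N\to\infty$ be such that
\begin{equation}\label{T}
\frac{\sqrt{N\delta^\beta}\,\ln\delta}{(T^q\delta^{p+\beta})^{1/(p+1)}}\to0
\qquad\text{and, if $p>2$,}\qquad
\frac{\sqrt{N\delta^\beta}\,\ln\delta}{T\delta^\beta}\to0.
\end{equation}
Then the estimator \eqref{est} computed from \eqref{acf} satisfies \eqref{CLT}.
\end{corollary}

The unknown normalization in \eqref{CLT} can be exchanged for the observed number of
exceedances $\widetilde K_N:=\sum_{i=1}^N\one(\widetilde a_i>1-\delta)$.

\begin{corollary}\label{student}
In the setting of Theorem~\ref{main}, and hence in that of Corollary~\ref{panel},
\[
\widetilde K_N^{1/2}(\widetilde\beta_N-\beta)\to_d\mathcal N(0,\beta^2).
\]
\end{corollary}

In particular, $\widetilde K_N^{1/2}(\widetilde\beta_N-2)/\widetilde\beta_N$ is
asymptotically standard normal when $\beta=2$. This is the statistic that \cite{lei2020}
use to test $\beta\ge2$ against long memory, and their Section~4 studies it by simulation.

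\section{Proofs}\label{sec4}

We use Lyapunov's theorem \citep[Theorem~27.3]{bil1995} in the following form. If $S_N$ is
a sum of independent variables $W_{N,1},\dots,W_{N,N}$ such that $\E S_N\to\mu$,
$\operatorname{Var}S_N\to1$ and $\sum_i\E W_{N,i}^4\to0$, then $S_N\to_d\mathcal N(\mu,1)$.
(Centring multiplies a fourth moment by at most $16$.)

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $y\in\R$ and put
\[
n:=\kappa N\delta^\beta\to\infty,\qquad
\lambda:=1+y/\sqrt n\to1,\qquad
M:=(r-1)\beta\ln(1/\delta)\to\infty.
\]
By \eqref{gamma}, $\sqrt n\,\gamma M\to0$, so $\gamma\to0$. We take $N$ large enough that
$0<\lambda<2$ and $\gamma,\delta<1$.

\medskip

\noi{\it Step 1: reduction to one sum.} For $x\in\R$ define
\begin{align}
\psi(x)&:=\one(x>1-\delta)\Big(1-\lambda\beta\ln\frac{\delta}{\max\{1-x,\delta^r\}}\Big)
\label{psi1}\\
&\phantom{:}=\one(x>1-\delta)-\lambda\beta\int_{\delta^r}^{\delta}\one(x>1-u)\,\frac{\dd u}{u},
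\label{psi2}
\end{align}
and let
\[
\widehat S_N:=\frac1{\sqrt n}\sum_{i=1}^N\psi(\widehat a_i),\qquad
S_N:=\frac1{\sqrt n}\sum_{i=1}^N\psi(a_i).
\]
Since $\delta^r<\delta$, we have $\widetilde a_i>1-\delta$ exactly when
$\widehat a_i>1-\delta$. By \eqref{psi1}, $\sqrt n\,\widehat S_N$ is therefore the
numerator of $\widetilde\beta_N$ minus $\lambda\beta$ times its denominator. Hence
\[
\{\widehat S_N<0\}\ \subset\ \{\widetilde\beta_N\le\lambda\beta\}\ \subset\
\{\widehat S_N\le0\}.
\]
These inclusions also cover the case of a vanishing denominator, where $\widehat S_N=0$.
The middle event is $\{\sqrt n(\widetilde\beta_N-\beta)/\beta\le y\}$, and \eqref{CLT}
says that its probability tends to $\Phi(y)$ for every $y$. So it suffices to prove
$\widehat S_N\to_d\mathcal N(-y,1)$, which follows from the next two steps.

\medskip

\noi{\it Step 2: $S_N\to_d\mathcal N(-y,1)$.} On $(1-\delta,1)$ substitute
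$x=1-\delta\e^{-z/\beta}$, $z>0$. By \eqref{psi1} and \eqref{G},
\[
\psi(x)=1-\lambda\min\{z,M\},\qquad
Ng(x)\,\dd x=n\,(1+O(\delta^\nu))\,\e^{-z}\,\dd z,
\]
uniformly in $z$. As $|1-\lambda\min\{z,M\}|\le1+2z$, we obtain for $k=1,2,4$
\[
m_k:=\frac Nn\,\E\psi^k(a_1)
=\int_0^\infty(1-\lambda\min\{z,M\})^k\,\e^{-z}\,\dd z+O(\delta^\nu).
\]
For $k=1$ the integral equals
$1-\lambda(1-\e^{-M})=-y/\sqrt n+\lambda\delta^{(r-1)\beta}$, so $\sqrt n\,m_1\to-y$ by
\eqref{delta}. Dominated convergence gives $m_2\to\int_0^\infty(1-z)^2\e^{-z}\dd z=1$ and
$m_4=O(1)$. Thus
\[
\E S_N=\sqrt n\,m_1\to-y,\qquad
\operatorname{Var}S_N=m_2-\frac{(\E S_N)^2}{N}\to1,\qquad
\sum_{i=1}^N\frac{\E\psi^4(a_i)}{n^2}=\frac{m_4}{n}\to0,
\]
and Lyapunov's theorem applies.

\medskip

\noi{\it Step 3: $\E|\widehat S_N-S_N|\to0$.} Taking $\varepsilon=\gamma\delta$ in
\eqref{noise} gives $\P(|\widehat\rho_i|>\gamma\delta)\le2\gamma\delta^\beta$, by the
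definition of $\gamma$. (If $\gamma=0$, let $\varepsilon\downarrow0$ instead.) If exactly
one of $a_i,\widehat a_i$ exceeds $1-u$, then $|a_i-(1-u)|\le|\widehat\rho_i|$. Hence,
uniformly in $0<u\le\delta$,
\begin{equation}\label{cross}
\begin{split}
&\E\big|\one(\widehat a_i>1-u)-\one(a_i>1-u)\big|\\
&\qquad\le\P\big(|a_i-(1-u)|\le\gamma\delta\big)+\P(|\widehat\rho_i|>\gamma\delta)
\le C\gamma\delta^\beta,
\end{split}
\end{equation}
because $g\le C\delta^{\beta-1}$ on $[1-2\delta,1)$ for large $N$, by \eqref{G} and
$\beta>1$. Formula \eqref{psi2} expresses $\psi$ through these indicators, with total
absolute weight $1+\lambda M$. Therefore
\[
\E|\widehat S_N-S_N|\le\frac{N}{\sqrt n}\,(1+\lambda M)\,C\gamma\delta^\beta
\le C\sqrt n\,\gamma M\to0. \qedhere
\]
\end{proof}

\begin{remark}
The proof does not presuppose the limit theorem of \cite{gol1987} for exact, untruncated
data. In fact it yields that theorem in the form of \citet[Theorem~1]{lei2020}. Take
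$\widehat a_i=a_i$, replace $\delta^r$ by $0$ and put $M=\infty$. Then
$\widehat S_N=S_N$, and Steps 1 and 2 give \eqref{CLT} whenever (G) holds, $\delta\to0$,
$N\delta^\beta\to\infty$ and $N\delta^{\beta+2\nu}\to0$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{panel}]
The errors $\widehat a_i-a_i$ have a common law, so Proposition~\ref{acfbound} bounds each
of them. If $p>2$, it gives \eqref{noise} with $\chi=CT^{-q}$ and $\chi'=CT^{-1}$. If
$p\le2$, then $q\le1$ and $T^{-1}\le T^{-q}\varepsilon^{-p}$, so we may take
$\chi=2CT^{-q}$ and $\chi'=0$. In both cases \eqref{T} implies \eqref{gamma}, and
Theorem~\ref{main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{student}]
Let $n=\kappa N\delta^\beta$ as before. The count $K_N:=\sum_{i=1}^N\one(a_i>1-\delta)$ is
binomial with mean $n(1+O(\delta^\nu))\to\infty$, so $K_N/n\to_p1$ by Chebyshev's
inequality. By \eqref{cross} with $u=\delta$, $\E|\widetilde K_N-K_N|/n\le C\gamma\to0$.
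Thus $\widetilde K_N/n\to_p1$, and the claim follows from \eqref{CLT} and Slutsky's lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Beran et al.(2010)]{ber2010}
Beran, J., Sch\"utzner, M. and Ghosh, S. (2010).
From short to long memory: aggregation and estimation.
{\it Comput. Statist. Data Anal.} {\bf 54}, 2432--2442.

\bibitem[Billingsley(1995)]{bil1995}
Billingsley, P. (1995). {\it Probability and Measure}, 3rd ed. Wiley, New York.

\bibitem[Einmahl(1990)]{ein1990}
Einmahl, J.H.J. (1990). The empirical distribution function as a tail estimator.
{\it Statist. Neerlandica} {\bf 44}, 79--82.

\bibitem[Goldie and Smith(1987)]{gol1987}
Goldie, C.M. and Smith, R.L. (1987). Slow variation with remainder: theory and
applications. {\it Quart. J. Math. Oxford} {\bf 38}, 45--71.

\bibitem[Granger(1980)]{gran1980}
Granger, C.W.J. (1980). Long memory relationships and the aggregation of dynamic models.
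{\it J. Econometrics} {\bf 14}, 227--238.

\bibitem[Hill(1975)]{hil1975}
Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution.
{\it Ann. Statist.} {\bf 3}, 1163--1174.

\bibitem[Huber(1964)]{hub1964}
Huber, P.J. (1964). Robust estimation of a location parameter.
{\it Ann. Math. Statist.} {\bf 35}, 73--101.

\bibitem[Leipus et al.(2017)]{lei2017}
Leipus, R., Philippe, A., Pilipauskait\.e, V. and Surgailis, D. (2017).
Nonparametric estimation of the distribution of the autoregressive coefficient from panel
random-coefficient AR(1) data. {\it J. Multivariate Anal.} {\bf 153}, 121--135.
Numbering as in arXiv:1509.07747.

\bibitem[Leipus et al.(2020)]{lei2020}
Leipus, R., Philippe, A., Pilipauskait\.e, V. and Surgailis, D. (2020).
Estimating long memory in panel random-coefficient AR(1) data.
{\it J. Time Series Anal.} {\bf 41}, 520--535. Numbering as in arXiv:1710.09735.

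\bibitem[Ling and Peng(2004)]{lin2004}
Ling, S. and Peng, L. (2004). Hill's estimator for the tail index of an ARMA model.
{\it J. Statist. Plann. Inference} {\bf 123}, 279--293.

\bibitem[Mason(1988)]{mas1988}
Mason, D.M. (1988). A strong invariance theorem for the tail empirical process.
{\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 24}, 491--506.

\bibitem[Morozov(2022)]{mor2022}
Morozov, V. (2022). Inference on extreme quantiles of unobserved individual heterogeneity.
arXiv:2210.08524.

\bibitem[Novak and Utev(1990)]{nov1990}
Novak, S.Yu. and Utev, S.A. (1990). Asymptotics of the distribution of the ratio of sums of
random variables. {\it Siberian Math. J.} {\bf 31}, 781--788.

\bibitem[Pere et al.(2023)]{per2023}
Pere, J., Avelin, B., Garino, V., Ilmonen, P. and Viitasaari, L. (2023).
On the impact of approximation errors on extreme quantile estimation with applications to
functional data analysis. arXiv:2307.03581.

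\bibitem[Robinson(1978)]{rob1978}
Robinson, P.M. (1978). Statistical inference for a random coefficient autoregressive model.
{\it Scand. J. Statist.} {\bf 5}, 163--168.

\bibitem[Virta et al.(2020)]{vir2020}
Virta, J., Lietz\'en, N., Viitasaari, L. and Ilmonen, P. (2020).
Latent model extreme value index estimation. arXiv:2003.10330.

\end{thebibliography}

\end{document}
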